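# Optimality conditions for bilevel programming problems with a rank defect

Claude

*Autonomous unpublished manuscript*

We study optimistic bilevel programming problems with an unconstrained leader and a convex lower-level problem over a fixed closed convex set. The optimality conditions of Dempe, Dutta and Lohse for these problems require the follower's mixed Hessian to have full rank. We admit a rank defect $k$ and assume metric subregularity instead. Our main result replaces Mordukhovich's coderivative by a part of it that is generated by tangent directions of rank at most $k$. For a product of sets with protodifferentiable normal cone mappings, this gives the regular coderivative in all but $k$ factors, and $k$ is best possible. For nondegenerate semidefinite constraints, the multipliers have the signs of strong stationarity on a subspace of codimension at most $2\sqrt k$. For nondegenerate semidefinite and second-order cone constraints, we also decide the exact contingent cone condition in time $s^{O(k+1)}$ from rational data of length $s$. Under the exponential time hypothesis, the order of this exponent is optimal. For degenerate convex quadratic constraints, the same task is coNP-hard already at full rank.

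Keywords: Bilevel programming; Optimality conditions; Coderivative; Semidefinite constraints

Mathematics Subject Classifications: 90C46; 90C33; 49J53

## 1. Introduction

In a bilevel programming problem a leader chooses $x\in\mathbb R^n$, and a follower responds with an element of

$$\Psi(x):=\operatorname*{argmin}_y\{f(x,y): y\in K\}.\tag{1}$$

Throughout, $K\subseteq\mathbb R^m$ is closed and convex, $f$ is twice continuously differentiable, and each $f(x,\cdot)$ is convex. The leader has a continuously differentiable cost $F$. In the optimistic approach he minimizes $\varphi_o(x):=\inf\{F(x,y):y\in\Psi(x)\}$. A pair $(\bar x,\bar y)$ is a *local optimistic solution* if $\bar x$ is a local minimizer of $\varphi_o$ and $\bar y$ attains the infimum at $\bar x$. Since $F(x,y)\ge\varphi_o(x)$ for $y\in\Psi(x)$, such a pair is a local solution of

$$\min\{F(x,y):(x,y)\in M\},\qquad M:=\operatorname{gph}\Psi.\tag{2}$$

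Let $C_S(z)$ denote the contingent cone to a set $S$ at $z$. Every local solution of (2) satisfies

$$\langle\nabla F(\bar x,\bar y),d\rangle\ge0\qquad\forall d\in C_M(\bar x,\bar y),\tag{3}$$

and a feasible point is a local solution of (2) if

$$\langle\nabla F(\bar x,\bar y),d\rangle>0\qquad\forall d\in C_M(\bar x,\bar y)\setminus\{0\}.\tag{4}$$

Fix $(\bar x,\bar y)\in M$. Derivatives without arguments are evaluated there. Put $\bar z:=-\nabla_yf$ and $A:=\nabla^2_{yy}f$, and let $B$ be the $m\times n$ Jacobian of $\nabla_yf$ with respect to $x$. Dempe, Dutta and Lohse [5] assume that $\Psi$ is upper semicontinuous and that

$$\operatorname{rank}B=m.\tag{5}$$

They describe $C_M$ for polyhedral $K$ [5, Theorem 2.6]. For general $K$ they prove [5, Theorem 3.1] that a local optimistic solution admits $v^*,w^*\in\mathbb R^m$ with

$$0=\nabla_xF+B^\top v^*,\qquad 0=\nabla_yF+Av^*+w^*,\tag{6}$$

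$$w^*\in D^*N_K(\bar y|\bar z)(v^*).\tag{7}$$

Here $D^*N_K$ is Mordukhovich's coderivative of the normal cone mapping. They also discuss the need for polyhedrality and call for computationally tractable conditions. Related work follows four approaches.

The first one keeps (6), (7) and weakens (5) to calmness or, equivalently, metric subregularity. It goes back to Ye and Ye [21]. Its drawback is that (6), (7) can hold at points with descent directions.

A second approach keeps a rank condition and puts the regular coderivative $\widehat D^*N_K$ into (7). This is called strong stationarity. Gfrerer and Outrata [11, Theorem 4] obtain it under metric subregularity and full rank modulo a subspace.

A third approach looks for conditions between these two. Examples are $\mathcal Q$-stationarity [3] and linearized M-stationarity [9,12]. The closest to our work is Gfrerer's strong M-stationarity [8] for scalar complementarity constraints. It imposes the strong sign conditions on a maximal linearly independent working set, so few indices escape them when the rank is almost full. For nonpolyhedral sets I know of no condition that retains such information. For instance, the M-stationarity system for semidefinite complementarity constraints [6] allows the strong sign conditions to be lost on the whole space.

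A fourth approach decides (3) directly. For scalar complementarity constraints this means solving a linear program with finitely many branches, see [17]. Parameterized hardness results for piecewise affine functions are in [22]. With semidefinite or second-order cone constraints there is a continuum of branches.

We measure the failure of (5) by a number $k\le m-\operatorname{rank}B$ and show that it governs both the third and the fourth approach for nonpolyhedral sets. Section 2 treats the verification of (3) and (4). Section 3 contains the main result, Theorem 3.1, which holds for every closed convex $K$ under metric subregularity. It has weaker hypotheses and a stronger conclusion than [5, Theorem 3.1], and its case $k=0$ is the result of [11] for our problem.

The dimension count used below is classical in convex optimization. It appears in the Shapley–Folkman lemma, in Dubins' theorem [7], and in the rank bound of Barvinok [2] and Pataki [18]. Here it is applied on the nonconvex contingent cone to $\operatorname{gph}N_K$, where it selects the points at which normals are taken.

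## 2. Conditions based on the contingent cone

### 2.1. *The general setting*

Put $D:=\operatorname{gph}N_K$ and $\Phi(x,y):=(y,-\nabla_yf(x,y))$. By convexity, $M=\Phi^{-1}(D)$. The derivative of $\Phi$ at $(\bar x,\bar y)$ is

$$P(u,v)=(v,-Bu-Av).$$

Let $T:=C_D(\bar y,\bar z)$, and let $L$ be the largest linear subspace with $T+L\subseteq T$.

*Definition 2.1* The *rank defect* at $(\bar x,\bar y)$ is the codimension $k$ of $\operatorname{range}P+L$ in $\mathbb R^{2m}$.

The range of $P$ has codimension $m-\operatorname{rank}B$, so $k\le m-\operatorname{rank}B$. We write $E$ for the orthogonal projector onto $(\operatorname{range}P+L)^\perp$. It has rank $k$.

Our qualification condition is metric subregularity: there is $\kappa>0$ with

$$\operatorname{dist}((x,y),M)\le\kappa\operatorname{dist}(\Phi(x,y),D)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{CQ}$$

*Remark 2.1* Condition (CQ) holds if the block matrix $(B\ \ A)$ has rank $m$. In particular, it holds under (5) and whenever $A$ is positive definite.

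*Proof* The argument is standard. By Mordukhovich's criterion [20, Example 9.44], it suffices to show that (7), $B^\top v^*=0$ and $w^*=-Av^*$ imply $v^*=0$. Coderivatives of maximal monotone mappings satisfy $\langle w^*,v^*\rangle\ge0$ [19, Theorem 2.1]. Since $A$ is positive semidefinite, we get $Av^*=0$. The rank assumption gives $v^*=0$. ∎

Suppose that $\nabla F$ is orthogonal to $P^{-1}L$. Then $\nabla F\in P^\top(L^\perp)$, so there is $c$ with

$$P^\top c=\nabla F,\qquad c\in L^\perp,\qquad Ec=0.\tag{8}$$

The last equation is obtained by replacing $c$ with $c-Ec$. Every $\omega\in\mathbb R^{2m}$ has a decomposition

$$\omega=Pd+l+E\omega\quad\text{with } l\in L,\qquad\text{and then}\qquad\langle c,\omega\rangle=\langle\nabla F,d\rangle.\tag{9}$$

The next lemma collects known consequences of (CQ), cf. [3,9], in the form that we need.

LEMMA 2.1 *Assume* (CQ). *Then $C_M(\bar x,\bar y)=P^{-1}T$. If* (3) *holds as well, there are a vector $c$ satisfying* (8) *and a number $\rho\ge0$ such that*

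$$\langle c,\omega\rangle+\rho\|E\omega\|\ge0\qquad\forall\omega\in T.\tag{10}$$

*Proof* Differentiation gives $C_M\subseteq P^{-1}T$. Let $d$ be arbitrary and $\omega\in T$. Choose $t_\nu\downarrow0$ and $\omega_\nu\to\omega$ with $(\bar y,\bar z)+t_\nu\omega_\nu\in D$. By (CQ), the distance from $(\bar x,\bar y)+t_\nu d$ to $M$ is at most $\kappa t_\nu\|Pd-\omega\|+o(t_\nu)$. Taking nearest points and a convergent subsequence of difference quotients, we find $d'\in C_M$ with

$$\|d-d'\|\le\kappa\|Pd-\omega\|.$$

For $\omega=Pd$ this gives $P^{-1}T\subseteq C_M$.

Now assume (3). The subspace $P^{-1}L$ lies in $C_M$, so it is orthogonal to $\nabla F$ and $c$ exists. Decompose $\omega\in T$ as in (9), and apply the estimate above to $d$ and $\omega-l\in T$. This yields $\langle c,\omega\rangle=\langle\nabla F,d\rangle\ge-\kappa\|\nabla F\|\,\|E\omega\|$. ∎

### 2.2. *The reducible case*

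Following [4], we call $K$ *reducible* at $\bar y$ if it coincides near $\bar y$ with $G^{-1}(Q)$, where $Q$ is a closed convex cone, $G$ is twice continuously differentiable, $G(\bar y)=0$, and $\nabla G(\bar y)$ is surjective. Let $\lambda\in Q^\circ$ be the unique vector with $\nabla G(\bar y)^\top\lambda=\bar z$. Put

$$H:=\nabla^2\langle\lambda,G\rangle(\bar y),\qquad K_*:=C_K(\bar y)\cap\bar z^\perp,\qquad \Gamma:=\{(v,Hv+w):v\in K_*,\ w\in K_*^\circ\}.$$

Then $\Gamma$ is a closed convex cone. For $\omega\in\Gamma$, let $\Gamma_\omega$ be the face of $\Gamma$ that has $\omega$ in its relative interior.

LEMMA 2.2 *If $K$ is reducible at $\bar y$, then*

$$T=\{(v,Hv+w):v\in K_*,\ w\in K_*^\circ,\ \langle v,w\rangle=0\}.\tag{11}$$

*Moreover, $L$ is the lineality space of $\Gamma$, and $\Gamma_\omega\subseteq T$ for every $\omega\in T$.*

Formula (11) is known, see for example [10]. We include a short proof.

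*Proof* By appending affine components to $G$ and factors $\mathbb R$ to $Q$, we may assume that $G$ is a local diffeomorphism. The local diffeomorphism $(y,z)\mapsto(G(y),\nabla G(y)^{-\top}z)$ takes $D$ to $\operatorname{gph}N_Q$. Its derivative at $(\bar y,\bar z)$ is

$$(v,z)\mapsto\big(\nabla G(\bar y)v,\ \nabla G(\bar y)^{-\top}(z-Hv)\big).$$

The set $t^{-1}(\operatorname{gph}N_Q-(0,\lambda))$ is the graph of the subdifferential of $\delta_Q-t^{-1}\langle\lambda,\cdot\rangle$, where $\delta_Q$ is the indicator function. As $t\downarrow0$, these closed convex functions increase, and hence epi-converge, to $\delta_{Q\cap\lambda^\perp}$. By Attouch's theorem [20, Theorem 12.35], the graphs converge to $\operatorname{gph}N_{Q\cap\lambda^\perp}$. This proves (11).

The lineality space of $K_*$ is orthogonal to $K_*^\circ$, and that of $K_*^\circ$ is orthogonal to $K_*$. So $T$ is invariant under the lineality space of $\Gamma$. Since $L\subseteq T\subseteq\Gamma$, this space equals $L$.

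Finally, let $\langle v,w\rangle=0$. Let $v'$ and $w'$ belong to the smallest faces of $K_*$ and $K_*^\circ$ containing $v$ and $w$. The face $K_*\cap w^\perp$ contains $v$, hence $v'$. Therefore the face $K_*^\circ\cap(v')^\perp$ contains $w$, hence $w'$. Thus $\langle v',w'\rangle=0$. ∎

Define

$$\operatorname{rk}\omega:=\dim\Gamma_\omega-\dim L\qquad(\omega\in T).\tag{12}$$

THEOREM 2.1 *Let $K$ be reducible at $\bar y$ and assume* (CQ). *Then*

$$C_M(\bar x,\bar y)=\{(u,v):0\in Bu+(A+H)v+N_{K_*}(v)\},$$

*and every element of this cone is a finite sum of elements $d\in C_M(\bar x,\bar y)$ with $\operatorname{rk}Pd\le k+1$. Hence it suffices to test* (3) *and* (4) *on these directions.*

*Proof* The formula follows from the two lemmas. Let $d\in C_M$ and $\omega=Pd$. The cone

$$\Sigma:=\Gamma_\omega\cap L^\perp\cap\ker E$$

is closed, convex, pointed and contained in $T$. It contains the projection of $\omega$ onto $L^\perp$. This projection is therefore a finite sum of vectors $\omega^j$ that span extreme rays of $\Sigma$.

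Suppose that $\operatorname{rk}\omega^j\ge k+2$. Then the subspace $\operatorname{span}\Gamma_{\omega^j}\cap L^\perp\cap\ker E$ has dimension at least two. For small $h$ in it we have $\omega^j\pm h\in\Sigma$, because $\Gamma_{\omega^j}\subseteq\Gamma_\omega$. This contradicts extremality.

By (9), $\omega^j=Pd^j+l^j$ with $l^j\in L$. Hence $Pd^j\in T$ and $\operatorname{rk}Pd^j\le k+1$. The remainder $d^0:=d-\sum_jd^j$ satisfies $Pd^0\in L$, so it belongs to $C_M$ and has rank zero. ∎

*Remark 2.2* Write $\mathbb S^p_+$ for the cone of positive semidefinite matrices of order $p$, and put $\pi(p):=p(p+1)/2$. The bound $k+1$ is attained at the origin for $K=\mathbb S^p_+$, $n=1$ and $f=\frac12\|y-xI\|^2$. There $k=\pi(p)-1$, and every nonzero tangent direction has rank $\pi(p)$.

### 2.3. *The case of semidefinite and second-order cone constraints*

Let $K$ be reducible at $\bar y$, and suppose that

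$$K_*=\{v:\mathcal Ev=0,\ \mathcal A_iv\in Q_i,\ i=1,\dots,q\},\qquad(\mathcal E,\mathcal A_1,\dots,\mathcal A_q)\text{ linear and surjective}.\tag{13}$$

Each $Q_i$ is a cone $\mathbb S^{p_i}_+$ or a second-order cone $\{(t,z):\|z\|\le t\}$. Half-lines are included as $\mathbb S^1_+$.

These assumptions hold if $K$ is described by twice continuously differentiable semidefinite and second-order cone constraints that are nondegenerate at $\bar y$ in the sense of [4]. Indeed, such constraints reduce locally to a product of cones of the same kinds, see [4, Example 3.140], and the faces of such a product are again of this form.

The linear map

$$(v,\zeta,Y)\mapsto\omega=\Big(v,\ Hv+\mathcal E^*\zeta-\sum_i\mathcal A_i^*Y_i\Big),\qquad v\in\ker\mathcal E,\tag{14}$$

is injective. Put $X_i:=\mathcal A_iv$. Since the $Q_i$ are self-dual, $\Gamma$ is given in these coordinates by $X_i,Y_i\in Q_i$, and $L$ by $X=Y=0$. The cone $T$ is given by

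$$X_i\in Q_i,\qquad Y_i\in Q_i,\qquad\langle X_i,Y_i\rangle=0\qquad(i=1,\dots,q).\tag{15}$$

The rank (12) is a sum over the blocks. A matrix block contributes $\pi(\operatorname{rank}X_i)+\pi(\operatorname{rank}Y_i)$. A nonzero second-order cone block contributes at least one.

We use the following consequence of a theorem of Grigoriev and Pasechnik [13, Theorem 1.2], which extends work of Barvinok [1]: real solvability of $j$ rational polynomial equations of degree at most two, of total encoding length $s$, can be decided in time $s^{O(j)}$. The number of unknowns is not restricted.

THEOREM 2.2 *Let $K$ be reducible at $\bar y$, and assume* (CQ) *and* (13). *Let $\nabla F$, $A$, $B$, $H$ and the maps in* (13) *be given as rational data of total length $s$. Then each of the conditions* (3) *and* (4) *can be decided exactly in time $s^{O(k+1)}$.*

*Proof* Compute $L$, $P^{-1}L$ and $E$ by Gaussian elimination. If $\nabla F$ is not orthogonal to $P^{-1}L$, both conditions fail. Otherwise compute $c$ from (8). Both $\langle c,\omega\rangle$ and $E\omega$ vanish on $L$, so in the coordinates (14) they are rational linear functions of $(X,Y)$. The relation $E\omega=0$ amounts to at most $k$ equations.

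By (9) and Theorem 2.1, condition (3) fails if and only if (15) has a solution with

$$E\omega=0,\qquad\langle c,\omega\rangle=-1.\tag{16}$$

In that case there is a solution of rank at most $k+1$.

Enumerate the patterns of such a solution. A pattern specifies the nonzero second-order cone blocks, say $q'$ of them, and ranks $r_i,r_i'$ for the matrix blocks, subject to

$$q'+\sum_i\big(\pi(r_i)+\pi(r_i')\big)\le k+1.$$

There are at most $(2q+1)^{k+1}$ patterns. For each of them we form a system of equations.

In a matrix block, substitute $X_i=R_iR_i^\top$ and $Y_i=S_iS_i^\top$, where $R_i$ and $S_i$ have $r_i$ and $r_i'$ columns. Then (15) becomes $R_i^\top S_i=0$. These are $r_ir_i'\le\pi(r_i)+\pi(r_i')$ quadratic equations.

In a selected second-order cone block, express $\|z\|\le t$ by $t=a^2$ and $t^2-\|z\|^2=b^2$ with new unknowns $a,b$. Then (15) takes five quadratic equations. The other second-order cone blocks are set to zero.

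Together with (16) we obtain at most $6(k+1)$ equations of degree at most two, of length polynomial in $s$. Each solution gives a solution of (15), (16). Conversely, each solution of (15), (16) of rank at most $k+1$ arises from some pattern. The quoted theorem now decides (3) in the stated time.

Condition (4) fails if $P^{-1}L\ne\{0\}$. Otherwise, by Theorem 2.1, it fails if and only if (15) has a nonzero solution with $E\omega=0$ and $\langle c,\omega\rangle\le0$, and this solution may again be taken of rank at most $k+1$. Write the inequality with a squared slack variable. Normalize the solution so that the traces of its matrix blocks and the first coordinates of its second-order cone blocks sum to one. The same procedure then applies. ∎

The growth of the exponent is unavoidable under the exponential time hypothesis (ETH). By [14], ETH implies that for some $\delta'>0$, 3-SAT with $N_1$ variables and $N_2$ clauses cannot be solved in time $O(2^{\delta'(N_1+N_2)})$. The standard reduction to SUBSET SUM uses $2(N_1+N_2)$ numbers with $N_1+N_2$ decimal digits. So under ETH there is $\delta>0$ such that SUBSET SUM with $N$ positive integers of $O(N)$ bits cannot be solved in time $O(2^{\delta N})$.

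THEOREM 2.3 *Consider the problems with rational data in which $F$ is linear, $f(x,y)=\frac12\|y-Sx\|^2$, the set $K$ is a product of half-lines and three-dimensional second-order cones, and $(\bar x,\bar y)=0$. Deciding* (3) *for them is coNP-hard. Under ETH there is $\varepsilon>0$ such that, for every sufficiently large $k$, no algorithm decides* (3) *in time $O(s^{\varepsilon k})$ for those of rank defect at most $k$.*

*Proof* These problems satisfy the hypotheses of Theorem 2.2. The follower projects $Sx$ onto $K$. Hence $M$ is a closed cone, and (3) means that $F\ge0$ on $M$.

Take a SUBSET SUM instance with $N$ numbers, total sum $\bar a$ and integer target $b$. Split the numbers into $q$ groups of size at most $\lceil N/q\rceil$, and put $J:=2^{\lceil N/q\rceil}$. List the subset sums of group $i$ as $a_{i1},\dots,a_{iJ}$, with repetitions if necessary. Define rational unit vectors and a constant by

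$$g_j:=\Big(\frac{1-j^2}{1+j^2},\frac{2j}{1+j^2}\Big)\quad(1\le j\le J),\qquad\eta:=\tfrac18\min_{j\ne j'}\|g_j-g_{j'}\|^2\in(0,\tfrac12].$$

Let $K$ be the product of $\mathbb R_+^{qJ}$ and $q$ second-order cones in $\mathbb R^3$. Let the columns of $S$ be a basis of the space of vectors $(\mu,(0,z_1),\dots,(0,z_q))$ that satisfy, for some $t$,

$$z_i=\sum_j\mu_{ij}g_j,\qquad\sum_j\mu_{ij}=t\quad(1\le i\le q),\qquad\sum_{i,j}\mu_{ij}a_{ij}=bt.$$

This space has codimension at most $4q$, so the rank defect is at most $4q$. The follower's response has the numbers $\max\{\mu_{ij},0\}$ and $\|z_i\|/2$ among its coordinates. Hence there is a linear function $F$ which on $M$ equals

$$\sum_i\Big(t-\|z_i\|+3\sum_j\max\{-\mu_{ij},0\}\Big)-\frac{\eta t}{\bar a}.$$

If the instance is solvable, take $t=1$ and let each $(\mu_{ij})_j$ be the coordinate vector that selects the appropriate subset sum. Then $F=-\eta/\bar a<0$.

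Suppose that it is not solvable, and take any point of $M$. Choose unit vectors $e_i$ with $\langle z_i,e_i\rangle=\|z_i\|$, and let $g_{j_i}$ be nearest to $e_i$ among the $g_j$. Then

$$t-\|z_i\|=\sum_j\mu_{ij}\cdot\tfrac12\|g_j-e_i\|^2.$$

The coefficients of the $\mu_{ij}$ lie in $[0,2]$ and are at least $\eta$ for $j\ne j_i$. With $\Delta:=\sum_i\sum_{j\ne j_i}|\mu_{ij}|$, this gives $F\ge\eta(\Delta-t/\bar a)$. Since $b-\sum_ia_{ij_i}$ is a nonzero integer,

$$|t|\le\Big|t\Big(b-\sum_ia_{ij_i}\Big)\Big|=\Big|\sum_{i,j}\mu_{ij}(a_{ij}-a_{ij_i})\Big|\le\bar a\Delta.$$

Thus $F\ge0$. So (3) holds exactly when the instance is unsolvable.

The choice $q=N$ is a polynomial reduction and proves coNP-hardness. For fixed $k\ge4$ take $q=\lfloor k/4\rfloor\ge k/8$. For numbers of $O(N)$ bits, the length $s$ and the construction time are $O((JN)^{c_0})$ with an absolute constant $c_0$. If $\varepsilon k\ge1$, an algorithm with running time $O(s^{\varepsilon k})$ would solve SUBSET SUM in time $2^{8c_0\varepsilon N}$ times a polynomial in $N$. This contradicts ETH for $\varepsilon<\delta/(8c_0)$. ∎

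### 2.4. *The degenerate case*

Unless P = NP, Slater's condition cannot take the place of nondegeneracy in Theorem 2.2.

THEOREM 2.4 *Deciding* (3) *is coNP-hard even if* (5) *holds, $F$ is linear, and $K$ is given by sign constraints and two convex quadratic inequalities satisfying Slater's condition.*

*Proof* It is coNP-hard to decide whether a rational symmetric matrix $R$ of order $p$ is copositive, that is, whether $a^\top Ra\ge0$ for all $a\ge0$ [16]. Write $y=(a,b,t)\in\mathbb R^p\times\mathbb R\times\mathbb R$ and $x=(x_a,x_b,x_t)$. Put

$$r(a,b):=-\Big(b-\sum_ia_i\Big)^2-a^\top Ra,\qquad q_1:=\tfrac\mu2(\|a\|^2+b^2),\qquad q_2:=q_1+r,$$

where $\mu>0$ is a rational number of polynomial length that makes $q_2$ convex. Let

$$K=\{y:a\ge0,\ q_1\le t,\ q_2\le t\},\qquad f=(1+x_t)(t-\langle x_a,a\rangle-x_bb),\qquad F=\mu b-x_b.$$

At the origin $B=\operatorname{diag}(-I,-1,1)$, so (5) holds. For $x_t>-1$ the follower minimizes $\max\{q_1,q_2\}-\langle x_a,a\rangle-x_bb$ subject to $a\ge0$.

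If $R$ is copositive, then $q_2\le q_1$ for $a\ge0$. Hence $\mu b=x_b$, so $F=0$ on $M$ near the origin and (3) holds.

Otherwise choose $a^0\ge0$ with $(a^0)^\top Ra^0<0$, and $b^0$ slightly smaller than $\sum_ia_i^0$. Then $r>0$ and $\partial r/\partial b>0$ at $(a^0,b^0)$. For $\theta>0$, the point $(\theta a^0,\theta b^0,\theta^2q_2(a^0,b^0))$ is an optimal response to $x=(\theta\nabla q_2(a^0,b^0),0)$. Along this curve $F=-\theta\,\partial r/\partial b(a^0,b^0)$, so (3) fails. ∎

## 3. Conditions based on the coderivative

We return to an arbitrary closed convex set $K$ and look for a single multiplier. Recall that $w^*\in\widehat D^*N_K(\bar y|\bar z)(v^*)$ means $(w^*,-v^*)\in T^\circ$, while (7) means that $(w^*,-v^*)$ is a limiting normal to $D$ at $(\bar y,\bar z)$. We first extend the rank (12) to sets that need not be reducible.

*Definition 3.1* A *weight* is a positively homogeneous Lipschitz function $\gamma:\mathbb R^{2m}\to\mathbb R$ that is invariant under translations by $L$ and satisfies $\gamma\ge\operatorname{dist}(\cdot,L)$ on $T$. For $\omega\in T$, the rank $\operatorname{rk}_\gamma\omega$ is the largest dimension of a subspace $V\subseteq L^\perp$ such that, on a neighborhood of zero in $V$, we have $\omega+h\in T$ and $\gamma(\omega+h)$ is affine in $h$.

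The function $\operatorname{dist}(\cdot,L)$ is always a weight. For every weight, $\operatorname{rk}_\gamma\omega=0$ if and only if $\omega\in L$. Indeed, for $\omega\notin L$ the projection of $\omega$ onto $L^\perp$ spans an admissible $V$. For $\omega\in L$, the function $\gamma$ vanishes at $\omega$ and is positive on $T\setminus L$, which excludes $V\neq\{0\}$.

If $K$ is reducible, the cone $\Gamma\cap L^\perp$ is pointed, so a linear weight exists. For such a weight, Lemma 2.2 shows that $\operatorname{rk}_\gamma$ equals the rank (12).

*Definition 3.2* We write $w^*\in D^*_{j,\gamma}N_K(\bar y|\bar z)(v^*)$ if, for every $\varepsilon>0$, there is $\omega\in T$ with $\operatorname{rk}_\gamma\omega\le j$ and

$$\langle(w^*,-v^*),h\rangle\le\varepsilon\|h\|\qquad\forall h\in C_T(\omega).\tag{17}$$

These mappings satisfy

$$\widehat D^*N_K=D^*_{0,\gamma}N_K\subseteq D^*_{1,\gamma}N_K\subseteq\dots\subseteq D^*N_K.\tag{18}$$

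The equality holds because $C_T(\omega)=T$ for $\omega\in L$. For the last inclusion, note that (17) makes $(w^*,-v^*)$ an $\varepsilon$-normal to the cone $T$ at $t\omega$ for all $t>0$. It is therefore a limiting normal to $T$ at zero [15, Theorem 1.6], and hence to $D$ at $(\bar y,\bar z)$ [20, Proposition 6.27(a)].

THEOREM 3.1 *Let $K$ be any closed convex set. Let $(\bar x,\bar y)$ be a local optimistic solution or, more generally, a point of $M$ satisfying* (3). *Assume* (CQ), *and let $k$ be the rank defect. Then, for every weight $\gamma$, there are $v^*,w^*$ satisfying* (6) *and*

$$w^*\in D^*_{k,\gamma}N_K(\bar y|\bar z)(v^*).\tag{19}$$

*Proof* Take $c$ and $\rho$ from Lemma 2.1. For $\varepsilon>0$ consider

$$\phi_\varepsilon(\omega):=\langle c,\omega\rangle+\rho\sqrt{1+\|E\omega\|^2}+\varepsilon\gamma(\omega),\qquad\omega\in T.$$

This function is invariant under translations by $L$. By (10), it is bounded below by $\varepsilon\operatorname{dist}(\omega,L)$. Hence its minimizers in $T\cap L^\perp$ form a nonempty compact set, and they minimize $\phi_\varepsilon$ over all of $T$. Let $\omega_\varepsilon$ be an element of this set with the largest norm.

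We claim that $\operatorname{rk}_\gamma\omega_\varepsilon\le k$. Otherwise a subspace $V$ as in Definition 3.1 contains some $h\ne0$ with $Eh=0$, because $E$ has rank $k$. For small $|t|$, the points $\omega_\varepsilon+th$ lie in $T\cap L^\perp$, and $\phi_\varepsilon$ is affine along them. It has a minimum at $t=0$, so it is constant there. One of the two minimizers $\omega_\varepsilon\pm th$ has larger norm than $\omega_\varepsilon$, which is a contradiction.

Put

$$\tau_\varepsilon:=\frac{\rho E\omega_\varepsilon}{\sqrt{1+\|E\omega_\varepsilon\|^2}}.$$

Then $\|\tau_\varepsilon\|\le\rho$ and $P^\top\tau_\varepsilon=0$. If $\ell$ is a Lipschitz constant of $\gamma$, the minimality of $\omega_\varepsilon$ gives

$$\langle c+\tau_\varepsilon,h\rangle\ge-\varepsilon\ell\|h\|\qquad\forall h\in C_T(\omega_\varepsilon).$$

Let $\varepsilon\downarrow0$ along a sequence for which $\tau_\varepsilon$ converges to some $\tau$, and define $(w^*,-v^*):=-(c+\tau)$. By (8), $\nabla F+P^\top(w^*,-v^*)=0$, which is (6). Moreover,

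$$\langle(w^*,-v^*),h\rangle\le\big(\varepsilon\ell+\|\tau-\tau_\varepsilon\|\big)\|h\|\qquad\forall h\in C_T(\omega_\varepsilon).$$

This proves (19). ∎

Under (5), condition (CQ) holds and $k=0$. So (18) shows that Theorem 3.1 contains [5, Theorem 3.1], without any semicontinuity assumption on $\Psi$. For $k\ge1$, the weight $\operatorname{dist}(\cdot,L)$ gives only the known condition with limiting normals to $T$, see [9,12]. The gain comes from weights that are affine on larger pieces of $T$.

We first consider product sets, which arise for example when there are several followers. Protodifferentiability of a normal cone mapping means that the outer limit defining the contingent cone to its graph is a full limit. It holds for sets given by finitely many twice continuously differentiable convex inequalities under Slater's condition [20, Corollary 13.41], so degenerate constraints are allowed here.

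THEOREM 3.2 *In the setting of Theorem* 3.1, *let $K=K_1\times\dots\times K_q$, where each $N_{K_i}$ is protodifferentiable at $(\bar y_i,\bar z_i)$. Then there are $v^*,w^*$ satisfying* (6) *and* (7) *such that*

$$w_i^*\in\widehat D^*N_{K_i}(\bar y_i|\bar z_i)(v_i^*)$$

*for all but at most $k$ indices $i$.*

*Proof* After reordering coordinates, protodifferentiability gives $T=\prod_iT_i$, and hence $L=\prod_iL_i$, where $T_i$ and $L_i$ belong to the factor $K_i$. Apply Theorem 3.1 with the weight $\gamma(\omega):=\sum_i\operatorname{dist}(\omega_i,L_i)$.

The blocks of $\omega\in T\cap L^\perp$ can be scaled independently, and $\gamma$ is linear in the positive scaling factors. Hence, for every $\omega\in T$, at most $\operatorname{rk}_\gamma\omega$ indices satisfy $\omega_i\notin L_i$.

Along a sequence $\varepsilon\downarrow0$ in (17), this set of at most $k$ indices is constant. For every other $i$, the cone $C_T(\omega)$ contains $T_i$, embedded as the $i$th block. Letting $\varepsilon\downarrow0$ gives $(w_i^*,-v_i^*)\in T_i^\circ$. ∎

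For semidefinite constraints we also obtain information within each block, stated in terms of the data.

THEOREM 3.3 *In the setting of Theorem* 3.1, *let $K$ be reducible at $\bar y$, and let* (13) *hold with $Q_i=\mathbb S^{p_i}_+$ for all $i$. Then there are $v^*,w^*$ satisfying* (6) *and* (7), *a vector $\mu$, and symmetric matrices $U^i$ such that*

$$0=\nabla_yF+(A+H)v^*+\mathcal E^*\mu-\sum_i\mathcal A_i^*U^i,\qquad\mathcal Ev^*=0,\tag{20}$$

*and the following holds with $V^i:=-\mathcal A_iv^*$. For each $i$ there is an orthonormal basis of $\mathbb R^{p_i}$, partitioned into sets $I^i_+,I^i_0,I^i_-$, in which*

$$\begin{aligned}&U^i_{++}=0,\quad U^i_{+0}=0,\quad U^i_{00}\succeq0,\\&V^i_{--}=0,\quad V^i_{-0}=0,\quad V^i_{00}\succeq0,\\&U^i_{ab}V^i_{ab}\ge0\qquad(a\in I^i_+,\ b\in I^i_-),\end{aligned}\tag{21}$$

*and these partitions satisfy*

$$\sum_i\big(\pi(|I^i_+|)+\pi(|I^i_-|)\big)\le k.\tag{22}$$

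*In particular, $U^i$ and $V^i$ are both positive semidefinite on a common subspace of codimension at most $\sqrt{4k+1}-1$, whatever the order $p_i$.*

*Proof* Apply Theorem 3.1 with a linear weight, and put $\xi:=(w^*,-v^*)$. Since $L\subseteq C_T(\omega)$ for every $\omega\in T$, condition (17) gives $\xi\perp L$. In the coordinates (14), this means that

$$\mathcal Ev^*=0,\qquad w^*-Hv^*=\mathcal E^*\mu-\sum_i\mathcal A_i^*U^i$$

for some $\mu$ and $U^i$. This proves (20) and the identity

$$-\langle\xi,\omega\rangle=\sum_i\big(\langle U^i,X_i\rangle+\langle V^i,Y_i\rangle\big).$$

Variations of $(X,Y)$ lift to variations of $\omega$ by a fixed linear map. So by (17), for every $\varepsilon>0$ there is a solution $(X,Y)$ of (15) of rank at most $k$ such that

$$\langle U^i,X'\rangle+\langle V^i,Y'\rangle\ge-\varepsilon\|(X',Y')\|\tag{23}$$

for all $i$ and all directions $(X',Y')$ tangent at $(X_i,Y_i)$ to the $i$th set in (15).

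Diagonalize $X_i$ and $Y_i$ simultaneously. Let $I^i_+$ index the positive eigenvalues $\alpha_a$ of $X_i$, let $I^i_-$ index the positive eigenvalues $\beta_b$ of $Y_i$, and let $I^i_0$ be the rest. The rank bound is then (22). The following directions are tangent:

(i) $(X',0)$, where $X'$ vanishes in the rows and columns $I^i_-$ and $X'_{00}\succeq0$;

(ii) $(0,Y')$, where $Y'$ vanishes in the rows and columns $I^i_+$ and $Y'_{00}\succeq0$;

(iii) $\pm(\theta_{ab}Z_{ab},-(1-\theta_{ab})Z_{ab})$ for $a\in I^i_+$ and $b\in I^i_-$, where $Z_{ab}:=e_ae_b^\top+e_be_a^\top$ and $\theta_{ab}:=\alpha_a/(\alpha_a+\beta_b)$.

The directions (i) form the tangent cone at $X_i$ to the face $Q_i\cap Y_i^\perp$, and (ii) is the symmetric statement. The directions (iii) arise by rotating both matrices in the plane of the basis vectors $e_a,e_b$.

Let $\varepsilon\downarrow0$ along a sequence on which the partitions are constant and the bases and the numbers $\theta_{ab}\in[0,1]$ converge. In the limiting bases, (23) holds with $\varepsilon=0$ for the directions (i)–(iii). The first two kinds give the first two lines of (21). The third gives $\theta_{ab}U^i_{ab}=(1-\theta_{ab})V^i_{ab}$, and hence the last line.

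Finally, put $r:=|I^i_+|+|I^i_-|$. By (22) and convexity of $\pi$, we have $r^2/4+r/2\le k$, that is, $r\le\sqrt{4k+1}-1$. ∎

The block structure (21) is that of the limiting normal cone computed by Ding, Sun and Ye [6]. The new part is (22). The next example shows that it excludes points which the earlier conditions accept.

*Example 3.1* Let $K=\mathbb S^p_+$ with $p\ge2$, and let $x$ range over the symmetric matrices of trace zero. Take $f=\frac12\|y-x\|^2$ and $F=-\operatorname{tr}y$. At the origin (CQ) holds, $T=D$ and $k=1$.

The pair $v^*=I$, $w^*=0$ satisfies (6), and $(0,-I)$ is a regular normal to $T$ at $(I,0)$. So the origin satisfies (6), (7), and also the linearized M-stationarity condition of [9].

However, (20) reads $U=v^*-I$, and $V=-v^*$. Hence $U+V=-I$, and (21) forces $I_0=\emptyset$. This contradicts (22). Theorem 3.3 therefore shows that the origin is not a local solution.

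The last example shows that the bounds in Theorems 3.1 and 3.2 and in (22) cannot be lowered.

*Example 3.2* Let $K=\mathbb S^p_+\times\mathbb S^p_+$, let $x$ be a symmetric matrix of order $p$, and take

$$f=\tfrac12\|y_1-x\|^2+\tfrac12\|y_2-x\|^2,\qquad F=\operatorname{tr}y_1-\operatorname{tr}y_2.$$

Since $y_1=y_2$ on $M$, the origin is optimal. Its rank defect is $\pi(p)$. Every solution of (20) has $U^2+V^2=-I$, so these two matrices are not both positive semidefinite on any nonzero subspace. Thus the codimension in Theorem 3.3 can be $p=(\sqrt{8k+1}-1)/2$, and its order $\sqrt k$ is optimal.

Now take $p=1$ and form the product of $k$ independent copies, adding the objective functions. The rank defect is $k$. The regular coderivative inclusion for a factor $\mathbb R_+$ requires $U\ge0$ and $V\ge0$. So every solution of (6) violates it in at least $k$ factors, and $k$ cannot be replaced by $k-1$ in Theorem 3.2, in (22), or in (19).

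Two questions remain open. For a single matrix block, Theorem 3.3 and Example 3.2 leave a gap of an asymptotic factor $\sqrt2$ in the codimension. Furthermore, we have not treated upper-level constraints or sets $K$ that depend on $x$. The proof of Theorem 3.1 uses only a metrically subregular representation $M=\Phi^{-1}(D)$ with $\Phi$ smooth and $D$ closed. What is missing in those cases is an explicit description of $T$ and a useful weight on it.
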